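# Primitives for Sub-additive $f$-Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-additivity over independent samples lets an $f$-divergence turn a one-sample calculation into a minimax lower bound. Every $f$-divergence is a mixture of cost-sensitive primitives, but only the balanced primitive is sub-additive. We ask whether the sub-additive divergences have primitives of their own. We prove that, up to an absolute constant, each of them is a mixture of total variation and Shannon informations with various priors. We obtain the corresponding classification for any finite number of hypotheses, and an exact criterion for generators without a kink. As consequences, we find the least sub-additive majorant of an unbalanced cost-sensitive primitive, up to a constant, and a testing problem for which no sub-additive $f$-divergence gives the right sample size.

## 1 Introduction

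A lower bound for learning from $n$ samples usually requires an upper bound on a divergence between $P^n$ and $Q^n$. In cost-sensitive classification this is the $c$-primitive divergence $\mathbb I_{f_c}$, where $c$ is the cost. Kamalaruban and Williamson [1] compare it with the squared Hellinger distance, which is *sub-additive*:
$$\mathbb I_f(P\otimes P',Q\otimes Q')\le \mathbb I_f(P,Q)+\mathbb I_f(P',Q').$$
They also recall that every $f$-divergence is a mixture of the $\mathbb I_{f_c}$. These two facts suggest a question. *Is there a family of sub-additive primitives whose mixtures give every sub-additive $f$-divergence, up to a constant factor?* An answer would show how much can be gained by replacing the Hellinger distance with a cleverer choice.

**Sub-additivity and Additivity.** The closest earlier work is by Abin, Zinati, Gohari, Yassaee and Mojahedian [2]. They reduce sub-additivity to binary alphabets and prove that concavity of $t^2f''(t)$ is sufficient. They leave the exact characterization open. Further sufficient conditions for related notions appear in [3], and particular divergences on Bayesian networks are treated in [4].

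Classifications are known when the inequality is replaced by an identity. Additive information costs are sums of pairwise Kullback–Leibler (KL) divergences [5]. Additive divergences obeying data processing are mixtures of Rényi divergences [6]. The $f$-divergences with an exact tensorization rule are combinations of the two KL divergences, or power divergences [7].

We assume only the inequality, and prove the following.

- Every sub-additive $f$-divergence is within an absolute factor of a mixture of total variation and Shannon informations. For $M$ hypotheses a similar representation holds, with a factor depending only on $M$ (Theorem 2).
- Sub-additivity is equivalent to a chain rule (Proposition 1). Without a kink, it is equivalent to one pointwise inequality, which forces the generator to lie between the two KL generators (Theorem 1).
- For cost $c\le1/3$, the least sub-additive majorant of $\mathbb I_{f_c}$ is, up to a constant, Shannon information with prior $c$ divided by $\log(1/c)$ (Corollary 3).

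Section 2 sets up the objects, Section 3 states the results, and Section 4 lists open questions. Appendix A contains the proofs. Appendix B states the coin simulation theorem that they use.

## 2 Preliminaries and Background

### 2.1 Notation

Fix $M\ge2$, and let $[M]=\{1,\dots,M\}$ and $\Omega=(0,\infty)^M$. Operations on vectors, including products and inequalities, are coordinatewise. A scalar also denotes the corresponding constant vector. We write $\|\cdot\|$ for the maximum norm and $1_C$ for the indicator of $C\subseteq[M]$. The symbols $\wedge,\vee$ denote minimum and maximum.

For $c\in[0,1]$, put $\bar c=1-c$ and $\ell_c=\log(e/c)\in[1,\infty]$. The symbols $\lesssim$ and $\asymp$ hide constants that depend **only on $M$**.

### 2.2 Experiments and $f$-Divergences

An *experiment* $E=(P_1,\dots,P_M)$ consists of strictly positive distributions on a finite set. We identify it with the list of vectors $(P_\theta(o))_{\theta\in[M]}\in\Omega$, one for each outcome $o$. These vectors sum to $1$. The product experiment $E\otimes E'$ is the list of all $xy$ with $x\in E$ and $y\in E'$. For a probability vector $\pi$, let $P_\pi=\sum_\theta\pi_\theta P_\theta$.

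A *generator* is a convex, positively homogeneous function $F:\Omega\to\mathbb R$ with $F(1)=0$. Its divergence [8] is
$$\mathbb I_F(E)=\sum_{x\in E}F(x).$$
For $M=2$ and $F(a,b)=bf(a/b)$, this is $\mathbb I_f(P,Q)$. Merging outcomes cannot increase $\mathbb I_F$. Adding to $F$ a linear function that vanishes at $1$ does not change $\mathbb I_F$.

We write $h(a,b)=(\sqrt a-\sqrt b)^2$ for the generator of $\mathrm{He}^2$. The generator $|a-b|$ gives $d_{\rm TV}$. For $c\le1/2$, the $c$-primitive divergence of [1] has generator $(ca-\bar cb)_+$.

### 2.3 Sub-additive $f$-Divergences

**Definition 1.** A generator $F$ is *sub-additive* if $\mathbb I_F(E\otimes E')\le\mathbb I_F(E)+\mathbb I_F(E')$ for all experiments $E,E'$.

**The Concavity Condition:** If $f$ is $C^2$ and $g(t)=t^2f''(t)$ is concave, then $f$ is sub-additive [2]. Indeed, let $X,Y$ be independent likelihood ratios. The function $t\mapsto\mathbb Ef(tY)-f(t)$ has second derivative $(\mathbb Eg(tY)-g(t))/t^2\le0$. Jensen's inequality then gives $\mathbb Ef(XY)-\mathbb Ef(X)\le\mathbb Ef(Y)$.

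**Shannon Information:** For $0<c<1$, let
$$j_c(a,b)=\frac{ca\log a+\bar cb\log b-(ca+\bar cb)\log(ca+\bar cb)}{c\bar c},$$
and let $j_0(a,b)=j_1(b,a)=a\log(a/b)-a+b$. Denote the divergence of $j_c$ by $J_c$. Then $c\bar cJ_c(P,Q)$ is the mutual information between the hypothesis and the observation under the prior $(c,\bar c)$. The endpoints $J_0,J_1$ are the two KL divergences. Each $J_c$ is sub-additive, since $t^2\partial_t^2j_c(t,1)=t/(ct+\bar c)$ is concave.

**Lemma 1.** *Let $a\ge b>0$, $s=\log(a/b)$ and $c\in[0,1]$. Then*
$$j_c(a,b)=j_{\bar c}(b,a)\asymp a\min\{s^2,s,\ell_c\},\qquad h(a,b)\asymp a\min\{s^2,1\}.$$

**Geometric Mixtures:** For probability vectors $\pi,\sigma$, put $m_\pi(x)=\prod_\theta x_\theta^{\pi_\theta}$ and
$$G_{\pi,\sigma}(x)=\langle\pi+\sigma,x\rangle-2\big(m_\pi(x)\wedge m_\sigma(x)\big).$$
This generator has divergence $2-2\rho(E)$, where $\rho(E)=\sum_{x\in E}m_\pi(x)\wedge m_\sigma(x)\in[0,1]$. It is sub-additive because
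$$\rho(E\otimes E')\ge\rho(E)\rho(E')\ge\rho(E)+\rho(E')-1.$$
When $\pi$ and $\sigma$ are point masses, it gives total variation.

## 3 Structure of the Sub-additive $f$-Divergences

### 3.1 Exact Conditions for Sub-additivity

We begin by strengthening sub-additivity to a statement about each outcome.

**Proposition 1.** *A generator $F$ is sub-additive if and only if every experiment $E$ has a vector $\xi\ge0$ with $\sum_\theta\xi_\theta=\mathbb I_F(E)$ and*
$$\sum_{y\in E}F(xy)\le F(x)+\langle\xi,x\rangle\qquad\text{for all }x\in\Omega.\tag{1}$$

This chain rule allows the sample size to depend on the data.

**Corollary 1.** *Let $F$ be sub-additive. Suppose that independent outcomes of $E$ are observed up to a stopping time $\tau$, with $\mathbb E_\theta\tau\le n$ for all $\theta$. If the laws of a finitely valued function of these observations form an experiment $E'$, then $\mathbb I_F(E')\le n\,\mathbb I_F(E)$.*

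When $F$ has no kink at $1$, the vector $\xi$ is determined by $F$ and $E$. This gives an exact criterion.

**Theorem 1.** *Let $F$ be differentiable at $1$, normalized so that $\nabla F(1)=0$. Then $F$ is sub-additive if and only if it is differentiable on $\Omega$, the map $\nabla F$ has a derivative $A$ at $1$, and*
$$F(xy)\le\langle xy,\nabla F(x)+\nabla F(y)\rangle-\langle x,Ay\rangle\qquad\text{for all }x,y\in\Omega.\tag{2}$$
*In that case $\omega_{\theta\phi}:=-A_{\theta\phi}\ge0$ for $\theta\ne\phi$, and*
$$\sum_{\theta<\phi}\omega_{\theta\phi}\,j_0(x_\theta\wedge x_\phi,x_\theta\vee x_\phi)\le F(x)\le\sum_{\theta<\phi}\omega_{\theta\phi}\,j_0(x_\theta\vee x_\phi,x_\theta\wedge x_\phi).\tag{3}$$
*The left side is the least normalized sub-additive generator with Hessian $A$.*

For $M=2$, condition (2) reads
$$f(rs)\le f(r)+f(s)+(s-1)rf'(r)+(r-1)sf'(s)-f''(1)(r-1)(s-1).$$
If $f''(1)=1$, then (3) places $f(t)$ between $t\log t-t+1$ and $t-1-\log t$. The theorem also shows that $\mathbb I_{f_c}$ is not sub-additive for $c\in(0,1)\setminus\{1/2\}$, since its only kink is away from $1$.

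The concavity condition is not necessary. Triangular discrimination, $F(a,b)=(a-b)^2/(a+b)$, violates it [2, Table 1]. Its divergence is $2\mathbb EU^2$, where $U=(P-Q)/(P+Q)$ has mean zero under $(P+Q)/2$. Let $V$ be the independent analogue for a second experiment. The product experiment has divergence
$$2\mathbb E\frac{(U+V)^2}{1+UV}=2\mathbb EU^2+2\mathbb EV^2-2\mathbb E\frac{U^2V^2(2-U^2-V^2)}{1+UV},$$
so $F$ is sub-additive. For related bounds on $\chi^2$-information, see [9].

### 3.2 Integral Representation of Sub-additive $f$-Divergences

Our main result needs no smoothness assumption.

**Theorem 2.** *For each $M\ge2$ there is a constant $K_M$ with the following property. For every sub-additive generator $F$, there are numbers $\kappa_k\ge0$, probability vectors $\pi^k,\sigma^k$, and finite measures $\mu_{\theta\phi}$ on $[0,1]$ such that, for all experiments $E$,*
$$\frac{\mathbb I_F(E)}{K_M}\le\sum_{k=1}^{M-1}\kappa_k\,d_{\rm TV}(P_{\pi^k},P_{\sigma^k})+\sum_{\theta\ne\phi}\int J_c(P_\theta,P_\phi)\,\mu_{\theta\phi}(dc)\le K_M\,\mathbb I_F(E).$$

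The case $M=2$ answers our question. Every sub-additive $f$-divergence satisfies
$$\mathbb I_f(P,Q)\asymp\kappa\,d_{\rm TV}(P,Q)+\int_{[0,1]}J_c(P,Q)\,\mu(dc)\tag{4}$$
with absolute constants. Conversely, every expression on the right is a sub-additive $f$-divergence. Triangular discrimination shows that $\asymp$ cannot be replaced by equality. The proof compares generators pointwise, so (4) also holds for mutually absolutely continuous measures on any space.

In particular, the concavity condition of [2] is necessary up to a constant factor and a total variation term. Also, $f(1+t)+f(1-t)$ has order $|t|$ or $t^2$ as $t\to0$, unless $f$ is affine. No intermediate order occurs.

For $M\ge3$, the total variation between two mixtures need not be sub-additive. Geometric mixtures restore the converse. Call two generators *equivalent* if each divergence is at most a constant times the other, where the constant may depend on the generators.

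**Corollary 2.** *A generator is equivalent to a sub-additive one if and only if it is equivalent to*
$$\sum_kG_{\pi^k,\sigma^k}(x)+\sum_{\theta\ne\phi}\int j_c(x_\theta,x_\phi)\,\mu_{\theta\phi}(dc)$$
*for finitely many pairs $(\pi^k,\sigma^k)$ and some finite measures $\mu_{\theta\phi}$.*

Unlike in the additive case [5], pairwise terms do not suffice. For $\pi=(\frac12,\frac12,0)$ and $\sigma=(0,0,1)$, the derivative of $G_{\pi,\sigma}$ at $1$ in direction $z$ is $|(z_1+z_2)/2-z_3|$. It vanishes at $z=(1,-1,0)$. The symmetrized derivative of a pairwise sum has the form $\sum\kappa_{\theta\phi}|z_\theta-z_\phi|$, which vanishes there only if it is identically zero.

### 3.3 Consequences for Cost-sensitive Lower Bounds

In this subsection $M=2$. The next result connects the cost in $\mathbb I_{f_c}$ with the prior in $J_c$.

**Corollary 3.** *Let $0<c\le1/3$. Then $\mathbb I_{f_c}\lesssim(c/\ell_c)J_c$. Every sub-additive $f$ with $\mathbb I_f\ge\mathbb I_{f_c}$ on all experiments satisfies $\mathbb I_f\gtrsim(c/\ell_c)J_c$.*

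The first statement is a Fano-type inequality. Pensia, Jog and Loh [10] use mutual information in this role for testing with unequal priors. The second statement shows that no sub-additive majorant improves on it by more than a constant, for any pair $(P,Q)$.

More generally, if $n$ copies of $E$ can be processed into $E'$, then $n\ge\mathbb I_f(E')/\mathbb I_f(E)$ for each sub-additive $f$. We can now determine the strength of this argument, even when $f$ is tailored to $E$ and $E'$.

**Corollary 4.** *Every sub-additive $f$ with $\mathbb I_f(E)>0$ satisfies*
$$\frac{\mathbb I_f(E')}{\mathbb I_f(E)}\lesssim\frac{d_{\rm TV}(E')}{d_{\rm TV}(E)}\vee\sup_{c\in[0,1]}\frac{J_c(E')}{J_c(E)}.$$
*For each $\gamma\in(0,1/2]$ there are $E,E'$ for which the right side is $O(1/\gamma)$, although producing $E'$ from $n$ copies of $E$ requires $n\gtrsim1/\gamma^2$.*

## 4 Conclusion

Up to an absolute constant, total variation and Shannon information generate all sub-additive $f$-divergences between two distributions. For more hypotheses, geometric mixtures supply the remaining primitives. Two questions are left open.

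1. What is the best $K_2$, and how does the best $K_M$ grow? Our proof does not give useful numerical values.
2. Is there an exact criterion as explicit as (2) for generators with a kink? For these we have only Proposition 1 and the classification up to constants.

## A Proofs

### Lemma 1 (size of $j_c$)

*Proof.* The symmetry and the estimate for $h$ are immediate. For $t\ge1$ we have $ct+\bar c\asymp1\vee ct$. Taylor's formula and the substitution $t=e^r$ give
$$\frac{j_c(a,b)}a=\int_1^{e^s}\frac{1-te^{-s}}{t(ct+\bar c)}\,dt\asymp\int_0^s(1-e^{r-s})\big(1\wedge e^{\ell_c-1-r}\big)\,dr.$$
For $s\le1$ the last integral has order $s^2$. For $s\ge1$ it is at most $s\wedge\ell_c$, and the range $r\le(s\wedge\ell_c)/2$ gives a matching lower bound. ∎

### Proposition 1 (chain rule)

*Proof.* Suppose that $F$ is sub-additive. The function $k(x)=\sum_{y\in E}F(xy)-F(x)$ is positively homogeneous, and it is nonnegative by convexity. Sub-additivity says that $\sum_{x\in E'}k(x)\le k(1)=\mathbb I_F(E)$ for every $E'$. Lemma 2, at the end of this appendix, gives $\xi$ with $k(x)\le\langle\xi,x\rangle$ and equality at $1$. Since $k\ge0$ on $\Omega$, we have $\xi\ge0$.

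For the converse, sum (1) over $x\in E'$. ∎

### Corollary 1 (sequential sampling)

*Proof.* Let $E_k$ record the first $\tau\wedge k$ outcomes. Applying (1) to each history that has not stopped gives
$$\mathbb I_F(E_{k+1})\le\mathbb I_F(E_k)+\sum_\theta\xi_\theta\,\mathbb P_\theta(\tau>k).$$
Hence $\mathbb I_F(E_k)\le\sum_\theta\xi_\theta\mathbb E_\theta\tau\le n\,\mathbb I_F(E)$. Merge the outcomes of $E_k$ according to the final output, assigning a fixed output when $\tau>k$. The resulting laws converge to $E'$, and $F$ is continuous on $\Omega$. ∎

### Theorem 1 (exact criterion)

*Proof.* If (2) holds, sum it over $x\in E$ and $y\in E'$. Euler's identity $\langle x,\nabla F(x)\rangle=F(x)$ and the relation $A1=0$ give sub-additivity. From now on, assume that $F$ is sub-additive.

**Regularity:** The left side of (1) is convex in $x$. It touches the right side at $x=1$, where the right side has gradient $\xi$. Hence the left side has a unique subgradient at $1$, and so does each of its convex summands. Every $y\in\Omega$ has a multiple that occurs in an experiment. Thus $F$ is differentiable on $\Omega$, hence $C^1$, and
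$$\xi=\sum_{y\in E}y\nabla F(y)\ge0.\tag{5}$$

Apply Lemma 2 to $-y_\theta\partial_\theta F(y)$ for each $\theta$. This gives a matrix $A$ with $A1=0$ and
$$\beta(y):=y\nabla F(y)-Ay\ge0.\tag{6}$$
The function $\sum_\theta\beta_\theta(y)=F(y)-\langle1,Ay\rangle$ is nonnegative and vanishes at $1$. Its gradient there is therefore zero, which means $A^\top1=0$. It follows that $0\le\beta_\theta(y)\le F(y)=o(\|y-1\|)$. Thus $A$ is the derivative of $\nabla F$ at $1$. In particular, $A$ is symmetric.

**The criterion:** Fix $x$, and put $k(y)=F(xy)-\langle xy,\nabla F(y)\rangle$. By (1) and (5), $\sum_{y\in E}k(y)\le F(x)=k(1)$ for all $E$. The linear majorant given by Lemma 2 must be the tangent of $k$ at $1$, which is $y\mapsto\langle xy,\nabla F(x)\rangle-\langle x,Ay\rangle$. This is (2).

**The two-sided bound:** Inequality (6) says that
$$y_\theta\partial_\theta F(y)\ge\sum_{\phi\ne\theta}\omega_{\theta\phi}(y_\theta-y_\phi).$$
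Let $y_\theta\downarrow0$ with the other coordinates fixed. By convexity, $\partial_\theta F$ stays bounded above. Hence $\sum_{\phi\ne\theta}\omega_{\theta\phi}y_\phi\ge0$ for all positive $y_\phi$, so $\omega_{\theta\phi}\ge0$. The same inequality gives, for almost every $t>0$,
$$\frac d{dt}F(x\wedge t)\ge\sum_{x_\phi<t<x_\theta}\omega_{\theta\phi}\frac{t-x_\phi}t,\qquad\frac d{dt}F(x\vee t)\ge\sum_{x_\phi<t<x_\theta}\omega_{\theta\phi}\frac{t-x_\theta}t.$$
Integrating from $\min x$ to $\max x$ proves (3). Finally, $f(t)=j_0(t\wedge1,t\vee1)$ has $t^2f''(t)=t\wedge1$, which is concave. So the left side of (3) is sub-additive, and its Hessian at $1$ is $A$. ∎

### Theorem 2 (integral representation)

*Proof.* We build an explicit lower bound $\Psi$ for $F$ from the kink of $F$ and from pairwise quantities. We then prove $F\lesssim\Psi$, first on bounded likelihood ratios and then everywhere.

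**Normalization:** The subdifferential $\partial F(1)$ is a compact convex subset of the hyperplane orthogonal to $1$. Subtract from $F$ the linear function given by its centroid. Let
$$N(z)=\lim_{t\downarrow0}F(1+tz)/t,$$
which is the support function of the new subdifferential. A $d$-dimensional convex body $K$ with centroid $0$ satisfies $-K\subseteq dK$ (Minkowski–Radon). Hence $N$ is sublinear and invariant under adding constants, and
$$0\le N(-z)\le(M-1)N(z)\ \text{ on }\mathbb R^M,\qquad N\le F\ \text{ on }\Omega.$$

**Coins:** For $p\in(0,1)^M$, let $B(p)=F(p)+F(1-p)$. This is the divergence of a coin with bias $p_\theta$ under hypothesis $\theta$. For $y\in\Omega$ and a nonempty proper subset $D$ of the nonnegative integers,
$$B(p)\le MF(y),\qquad\text{where }p_\theta=\mathbb P(\mathrm{Poisson}(y_\theta)\in D).\tag{7}$$
Indeed, $n$ tosses of the coin $y/n$ have divergence at most
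$$nB(y/n)=F(y)+nF(1-y/n)\longrightarrow F(y)+N(-y)\le MF(y).$$
Record only whether the number of heads lies in $D$, and let $n\to\infty$.

For $\|z\|<1$, put $S(z)=B((1+z)/2)$, the divergence of a random sign with mean $z_\theta$. The function $S$ is even and convex, and it vanishes on constants. Multiplying two independent signs gives
$$S(zz')\le S(z)+S(z').\tag{8}$$
Let $I\subset(-1,1)$ be a compact interval and let $\psi:I\to(-1,1)$ be real analytic. Theorem 3 in Appendix B and Corollary 1 give
$$S(\psi(z))\le C_{\psi,I}\,S(z)\qquad(z\in I^M),\tag{9}$$
where the constant does not depend on $F$.

**Rules for bounded vectors:** Put $R=100^M$, and let $L(u)=S(u/(2R))$ for $\|u\|\le R$. The following rules hold whenever all arguments of $L$ have norm at most $R$.

- **(L1)** $L(\alpha u+\alpha'u'+s)\lesssim L(u)+L(u')$ for scalars $|\alpha|,|\alpha'|,|s|\le R$.
- **(L2)** $L(uu')\lesssim L(u)+L(u')$.
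- **(L3)** If $u\ge1/R$, then $L(1/u)+L(u^{-1/2})\lesssim L(u)\asymp F(u)$.
- **(L4)** $N(u)\lesssim L(u)$. If $0<u\le1$, then also $L(u)\lesssim F(u)$.

By (9) with linear $\psi$, we have $L(u)\lesssim L(u/\Lambda)$ for $\Lambda=2R$ and $\Lambda=3R$. Convexity and evenness give $L((\alpha u+\alpha'u'+s)/(3R))\le L(u)+L(u')$, which proves (L1). Inequality (8) gives $L(uu'/(2R))\le L(u)+L(u')$, which proves (L2).

The first inequality of (L3) is a case of (9). For $1/R\le u\le R$, (9) and (7) also give
$$F(u)\le2R\,S(u/R-1)\lesssim L(u)\lesssim S(2e^{-u}-1)=B(e^{-u})\le MF(u).$$

For (L4), note that $N(u)\le2R\,F(1+u/(2R))\le4R\,L(u)$. If $0<u\le1$, then $L(u)\lesssim L(1+u)\lesssim F(1+u)\le F(u)$.

**Only linear and quadratic scaling occur:** We claim that
$$L(tz)\lesssim tN(z)+t^2L(z)\qquad(\|z\|\le\tfrac14,\ 0<t\le1).\tag{10}$$
Let $E$ consist of the two vectors $(1+tz)/(1+t)$ and $t(1-z)/(1+t)$. By convexity and the rules,
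$$\mathbb I_F(E)\le t\,[F(1+z)+F(1-z)]\lesssim tL(z).$$
Put $u=z/(1+tz)$, so that $\|u\|\le1/3$. Apply (1) at $x=1+su$, where $0<s\le1$. Subtracting $\mathbb I_F(E)$ and multiplying by $1+t\le2$ gives
$$\big[F(1+(t+s)z)-F(1+tz)\big]+t\big[F((1-z)(1+su))-F(1-z)\big]\le2F(1+su)+s\,\mathbb I_F(E).$$
By convexity, the first bracket is at least $(s/t)F(1+tz)$, and the second is at least $-sF((1-z)(1-u))$. Multiply by $t/s$ and let $s\downarrow0$:
$$F(1+tz)\le2tN(u)+t\,\mathbb I_F(E)+t^2F((1-z)(1-u)).$$
Since $u=z-tzu$, we have $N(u)\le N(z)+tN(-zu)$. The rules bound both $N(-zu)$ and $F((1-z)(1-u))$ by a constant times $L(z)$. They also give $L(tz)\lesssim F(1+tz)$. This proves (10).

**Pairwise profiles:** For $\theta\ne\phi$ and $s\ge1$, define
$$v_{\theta\phi}(s)=\inf\{F(y):y\in\Omega,\ y_\theta=1,\ y_\phi\le e^{-s}\},\qquad w_{\theta\phi}=v_{\theta\phi}(1).$$
Each $v_{\theta\phi}$ is finite and nondecreasing. We first show that
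$$v_{\theta\phi}(s)\,h(y_\theta,y_\phi)\lesssim sF(y)\qquad(y\in\Omega).\tag{11}$$
Assume $y_\theta\ne y_\phi$, and put $\lambda=2(s+1)/h(y_\theta,y_\phi)$. The Poisson laws with means $\lambda y_\theta$ and $\lambda y_\phi$ have Hellinger affinity $e^{-s-1}$. Apply (7) to $\lambda y$, with $D$ the set where the first law has the larger mass. Then $1-p_\theta+p_\phi\le e^{-s-1}$. Hence $p_\theta\ge1/2$ and $p_\phi/p_\theta\le e^{-s}$. Therefore $v_{\theta\phi}(s)\le F(p)/p_\theta\le2M\lambda F(y)$, which is (11).

Take the infimum in (11) over the vectors defining $w_{\theta\phi}$ or $w_{\phi\theta}$. This gives $w_{\theta\phi}\asymp w_{\phi\theta}$ and $v_{\theta\phi}(s)\lesssim sw_{\theta\phi}$. More generally,
$$v_{\theta\phi}(s')\lesssim(s'/s)\,v_{\theta\phi}(s)\qquad(s'\ge s\ge1).\tag{12}$$
Only $s\ge2$ remains to be checked. Let $y$ be admissible for $v_{\theta\phi}(s)$, and let $k=\lceil4s'/s\rceil$. Apply (7) to $ky$ with $D=\{k,k+1,\dots\}$. Since $k$ is a median of $\mathrm{Poisson}(k)$, we have $p_\theta\ge1/2$. Also,
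$$p_\phi\le(ke^{-s})^k/k!\le e^{-k(s-1)}\le e^{-2s'}.$$
Thus $v_{\theta\phi}(s')\le F(p)/p_\theta\le2MkF(y)$, which proves (12).

Define the following sums over ordered pairs:
$$H(x)=\sum_{\theta\ne\phi}w_{\theta\phi}h(x_\theta,x_\phi),\qquad T(x)=\sum_{x_\theta\ge ex_\phi}x_\theta\,v_{\theta\phi}\Big(\log\frac{x_\theta}{x_\phi}\Big),\qquad W(u)=\sum_{\theta\ne\phi}w_{\theta\phi}(u_\theta-u_\phi)^2.$$
The function $\Psi=N+H+T$ is positively homogeneous. By (11) and the definition of $v_{\theta\phi}$,
$$\Psi\lesssim F.\tag{13}$$

**Separating a set of hypotheses:** Let $\delta=2^{-M}/M$. Fix a nonempty proper subset $C\subset[M]$, numbers $s_\phi\ge1$ for $\phi\notin C$, and $\eta>0$. We claim that some $z\in(0,1)^M$ satisfies
$$z\ge\delta\text{ on }C,\qquad z_\phi\le e^{-s_\phi}\text{ for }\phi\notin C,\qquad F(z)\lesssim\sum_{\theta\in C,\ \phi\notin C}v_{\theta\phi}(s_\phi)+\eta.\tag{14}$$
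For each $\theta\in C$ and $\phi\notin C$, choose $y$ within $\eta$ of the infimum $v_{\theta\phi}(s_\phi)$, and put $p^{\theta\phi}=1-e^{-y}$. This vector is at least $1/2$ at $\theta$ and at most $e^{-s_\phi}$ at $\phi$. Set
$$z=\frac1{|C|}\sum_{\theta\in C}\ \prod_{\phi\notin C}p^{\theta\phi}.$$
The first two properties are immediate. Each product is the all-heads outcome of independent coins, so its $F$-value is at most $\sum_{\phi\notin C}B(p^{\theta\phi})$. Convexity and (7) give the third property.

Now take every $s_\phi=\log(2/\delta)$, and put $u=z-3\delta/4$. Then $u^2\ge\delta^2/16\ge1/R$, and $1_C=\big(1+u(u^2)^{-1/2}\big)/2$. The rules give $L(1_C)\lesssim L(z)\lesssim F(z)$. Using (12) and letting $\eta\downarrow0$, we obtain
$$L(1_C)\lesssim W(1_C).\tag{15}$$

**The bound on bounded vectors:** We next show that
$$L(u)\lesssim N(u)+W(u)\qquad(u\in[0,1]^M).\tag{16}$$
By (L1), we may assume $\min u=0$ and $\max u\le1/4$. We use induction on the number of distinct coordinate values. There are at most $M$ steps, so the constant still depends only on $M$. The case $u=0$ is trivial.

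Write $u=tz$ with $\max z=1/4$ and $0<t\le1$. Two consecutive values of $z$ differ by some $d\ge1/(4M)$. Let $C$ be the set of coordinates above this gap, and put $z'=z-d1_C$. Then $z'$ has one fewer value than $z$, and $W(z')\le W(z)$. By (15) and (L4),
$$N(-1_C)\lesssim L(1_C)\lesssim W(1_C)\lesssim W(z).$$
So $N(z')\lesssim N(z)+W(z)$, and the induction hypothesis gives
$$L(z)\lesssim L(z')+L(1_C)\lesssim N(z)+W(z).$$
By (10), $L(u)\lesssim tN(z)+t^2W(z)=N(u)+W(u)$.

**The bound on all of $\Omega$:** We prove $F(x)\lesssim\Psi(x)$ by induction on the number of coordinates strictly below $\max x$. Normalize so that $\max x=1$. Then $W(x)\le4H(x)$, so (16) gives $L(x)\lesssim\Psi(x)$. If no two consecutive values of $x$ have ratio at least $e$, then $x\ge e^{-M}$ and (L3) finishes the argument. This includes the base case.

Otherwise, let $C$ be the set of coordinates above the highest such gap. For $\theta\in C$ and $\phi\notin C$, we have $x_\theta\ge e^{-M}$ and $x_\theta\ge ex_\phi$. Put $s_\phi=\log(2/x_\phi)$, which is at most $(M+2)\log(x_\theta/x_\phi)$. By (12),
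$$W(1_C)\lesssim\sum_{\theta\in C,\ \phi\notin C}v_{\theta\phi}(s_\phi)\lesssim T(x).\tag{17}$$
Take $z$ from (14), so that $z\le x/2$ outside $C$. Write $\Gamma=\Psi(x)+\eta$. We have shown that
$$L(x),\ F(z),\ L(z),\ L(1_C)\lesssim\Gamma.$$

Let $t=\max_{\phi\notin C}(x_\phi-z_\phi)$. We decompose $x=x'+zr$, where
$$x'=t1_C+(x-z)1_{C^c},\qquad r=1_{C^c}+1_C\,\frac{x-t}{z+1_{C^c}}.$$
Here $e^{-M}/2\le r\le1/\delta$. The rules give $L(r)\lesssim\Gamma$ and $N(x')\lesssim\Gamma$.

The coin $p=\delta r/2$ lies in $[1/R,1/2]^M$, so $B(p)\lesssim L(r)$ by (L1) and (L3). Apply (1) to this coin at the point $z\le1$. It gives $F(zp)\le F(z)+B(p)$, and hence $F(zr)\lesssim\Gamma$.

The vector $x'$ attains its maximum on $C$ and on at least one further coordinate. The induction hypothesis therefore applies to it, and
$$F(x)\le F(x')+F(zr)\lesssim H(x')+T(x')+\Gamma.$$
We bound $H(x')+T(x')$ pair by pair.

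*Both indices in $C$.* These terms vanish.

*One index $\theta\in C$ and one index $\phi\notin C$.* Here $x_\phi/2\le x'_\phi\le x'_\theta\le1$. The terms for both orders of the pair are $\lesssim v_{\theta\phi}(s_\phi)$. By (17), their sum is $\lesssim\Gamma$.

*Both indices outside $C$.* Here $z\le x/2\le x'\le x$. Since $h(a,b)\asymp(a-b)^2/(a+b)$,
$$h(x'_\theta,x'_\phi)\lesssim\frac{(x_\theta-x_\phi)^2+(z_\theta-z_\phi)^2}{x_\theta+x_\phi}\lesssim h(x_\theta,x_\phi)+h(z_\theta,z_\phi).$$
The sum of these $H$-terms is $\lesssim H(x)+H(z)$, which is $\lesssim\Gamma$ by (13). For a $T$-term, let $s'=\log(x'_\theta/x'_\phi)\ge1$. If $s'\le2$, then (12) bounds the term by a constant times the corresponding $H$-term. If $s'>2$, then $\log(x_\theta/x_\phi)\ge s'-\log2\ge s'/2$. Monotonicity and (12) then bound it by a constant times the corresponding term of $T(x)$.

Hence $F(x)\lesssim\Psi(x)+\eta$. Letting $\eta\downarrow0$ completes the induction. Together with (13), we have
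$$F\asymp N+H+T.\tag{18}$$

**Identifying the primitives:** Fix a pair $(\theta,\phi)$ and drop its subscripts. We use the standard concave regularization from interpolation theory,
$$\tilde v(s)=\inf_{r\ge1}v(r)(1+s/r).$$
It is nonnegative, nondecreasing and concave on $[0,\infty)$. By monotonicity and (12), $\tilde v\asymp v$ on $[1,\infty)$. The concave function $\tilde v(s)\wedge s\tilde v(1)$ vanishes at $0$, is linear on $[0,1]$, and equals $\tilde v$ on $[1,\infty)$. Its right derivative is therefore the tail of a finite measure $\nu$ on $[1,\infty]$. Thus
$$v(s)\asymp\int(s\wedge r)\,\nu(dr)\qquad(s\ge1),$$
and $\nu$ has total mass $\asymp w$.

Let $\mu_{\theta\phi}$ be the image of $\nu$ under $r\mapsto c=e^{-r}$. For such $c$, we have $\ell_c=1+r$ and $\ell_{\bar c}\le2$. Lemma 1 gives
$$\int j_c(x_\theta,x_\phi)\,\mu_{\theta\phi}(dc)\asymp\begin{cases}x_\theta\,v_{\theta\phi}(\log(x_\theta/x_\phi))&\text{if }x_\theta\ge ex_\phi,\\ w_{\theta\phi}\,h(x_\theta,x_\phi)&\text{otherwise.}\end{cases}$$
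The sum of these integrals over all pairs is $\asymp H+T$.

Finally, $N(z)\asymp N(z)\vee N(-z)$, and the latter is a seminorm that vanishes on constants. An Auerbach basis of the quotient by its kernel gives $N(z)\asymp\sum_{k<M}|\langle g_k,z\rangle|$, where each $g_k$ has coordinate sum zero. Write $g_k=\kappa_k(\pi^k-\sigma^k)$ with probability vectors $\pi^k,\sigma^k$. Summing (18) over $x\in E$ proves the theorem. ∎

### Corollary 2 (classification up to equivalence)

*Proof.* The displayed generators are sub-additive by Section 2.3.

Conversely, let $F$ be sub-additive, and keep the notation of the previous proof. Join $\theta$ and $\phi$ when $w_{\theta\phi}>0$. For each connected component $C$, (15) gives $L(1_C)=0$; this is trivial if $C=[M]$. By (L2), (L4) and (16),
$$N(u1_C)\lesssim N(u)+W(u)\qquad(u\in[0,1]^M).$$
Scaling $u$ towards $0$ removes $W(u)$. Since $N(\pm1_C)=0$, the bound $N(u1_C)\lesssim N(u)$ extends to all $u$ by shifting and scaling. Hence $N(u)\asymp\sum_CN(u1_C)$. Applying the Auerbach step to each summand, we may take each pair $(\pi^k,\sigma^k)$ supported in a single component.

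Fix such a pair $(\pi,\sigma)$, and put $e_\pi(x)=\langle\pi,x\rangle-m_\pi(x)\ge0$. Since $G_{\pi,\sigma}=|m_\pi-m_\sigma|+e_\pi+e_\sigma$,
$$|\langle\pi-\sigma,x\rangle|\le G_{\pi,\sigma}(x)\le|\langle\pi-\sigma,x\rangle|+2e_\pi(x)+2e_\sigma(x).$$
Let $a$ and $b$ be the maximum and minimum of $x$ on the component. The inequalities $1-s\le e^{-s}\le1-s+s^2/2$, valid for $s\ge0$, give
$$e_\pi(x)\le a\min\{1,\log^2(a/b)\}\lesssim h(a,b).$$
Apply the triangle inequality for $\sqrt h$ along a path in the component. It bounds $h(a,b)$ by $H(x)$ times a constant depending on $F$. The same holds for $e_\sigma$. So each nonzero term $\kappa_k|\langle\pi^k-\sigma^k,x\rangle|$ can be replaced by $G_{\pi^k,\sigma^k}$ without changing the equivalence class of $N+H+T$. ∎

### Corollary 3 (least sub-additive majorant)

*Proof.* If $(ca-\bar cb)_+>0$, then $\log(a/b)>\log(\bar c/c)\gtrsim\ell_c$. Lemma 1 then gives $j_c(a,b)\gtrsim a\ell_c$, which proves the first statement.

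For the second, take $P=(\frac12,\frac12)$ and $Q=(\frac c4,1-\frac c4)$. Then $\mathbb I_{f_c}(P,Q)\ge c/4$. By Lemma 1, $J_{c'}(P,Q)\lesssim\ell_c\wedge\ell_{c'}$ for every $c'$. The representation (4) of a sub-additive majorant therefore satisfies
$$c\lesssim\kappa+\int(\ell_c\wedge\ell_{c'})\,\mu(dc').$$
Since $\ell_{\bar c}\le2$, Lemma 1 also gives, for all $a,b>0$,
$$|a-b|\ge h(a,b)\gtrsim\frac{j_c(a,b)}{\ell_c},\qquad j_{c'}(a,b)\gtrsim\frac{\ell_c\wedge\ell_{c'}}{\ell_c}\,j_c(a,b).$$
Substituting these bounds into (4) gives $\mathbb I_f\gtrsim(c/\ell_c)J_c$. ∎

### Corollary 4 (strength of the method)

*Proof.* The inequality follows by applying (4) to both $E$ and $E'$.

For the example, let $E'$ be a coin with biases $(1\pm\gamma)/2$ under the two hypotheses. Let $E$ toss a coin with biases $(1\pm\gamma^2)/2$ with probability $1-\gamma^3$, and a coin with biases $(\frac34,\frac14)$ otherwise. It reveals which coin was tossed. By Lemma 1, uniformly in $c$,
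$$d_{\rm TV}(E')=2\gamma,\qquad d_{\rm TV}(E)\asymp\gamma^2,\qquad J_c(E')\asymp\gamma^2,\qquad J_c(E)\asymp\gamma^3.$$
Both ratios are therefore $O(1/\gamma)$.

In $n$ copies of $E$, the second coin appears with probability at most $n\gamma^3$. When it does not appear, use $d_{\rm TV}\le2\,\mathrm{He}$ and the sub-additivity of $\mathrm{He}^2$. This gives
$$d_{\rm TV}(E^{\otimes n})\lesssim n\gamma^3+\sqrt n\,\gamma^2.$$
Producing $E'$ requires the left side to be at least $2\gamma$. Hence $n\gtrsim\gamma^{-2}$. ∎

The remaining lemma is the usual concave envelope argument.

**Lemma 2.** *Let $k:\Omega\to\mathbb R$ be positively homogeneous, with $\sum_{x\in E}k(x)\le k(1)$ for every experiment $E$. Then some $\xi\in\mathbb R^M$ satisfies $k(x)\le\langle\xi,x\rangle$ on $\Omega$, with equality at $x=1$.*

*Proof.* Let $\hat k(x)$ be the supremum of $\sum_ik(y^i)$ over finite decompositions $x=\sum_iy^i$ in $\Omega$. It is finite, because $\hat k(x)\le tk(1)-k(t-x)$ for $t>\|x\|$. It is positively homogeneous and superadditive, hence concave. It majorizes $k$, with equality at $1$. Take $\xi$ to be a supergradient of $\hat k$ at $1$. Homogeneity gives $\langle\xi,1\rangle=\hat k(1)$. ∎

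## B Simulation of Coins

A *Bernoulli factory* for a function $\psi$ tosses a coin of unknown bias $p$ up to a stopping time. It then outputs a bit that equals $1$ with probability exactly $\psi(p)$. We use the following result of Nacu and Peres [11, Theorem 2 and Proposition 21].

**Theorem 3 ([11]).** *Let $I\subset(0,1)$ be a closed interval, and let $\psi:I\to(0,1)$ be real analytic. There are a Bernoulli factory for $\psi$ on $I$ and constants $C<\infty$, $\rho<1$ such that its number of tosses $\tau$ satisfies $\mathbb P_p(\tau>n)\le C\rho^n$ for all $p\in I$ and all $n$.*

In particular, $\sup_{p\in I}\mathbb E_p\tau<\infty$. After the change of variable $p=(1+z)/2$, this is the bound used in (9).
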